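# A Short Convergence Proof for Dykstra's Algorithm with Projections onto Super Half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregman, Censor, Reich and Zepkowitz-Malachi introduced a variant of Dykstra's algorithm which minimizes a Bregman function over the intersection of finitely many closed convex sets in $R^n$ and projects onto at most two half-spaces at a time. Their convergence theorem assumes almost cyclic control and a Slater condition for the non-affine constraints. We give a short, self-contained proof of this theorem under the same hypotheses.

The original proof bounds the correction vectors, establishes complementary slackness in the limit and identifies the limit of the dual values. We replace these three stages by one elementary observation on the sign of an inner product. The argument also covers underrelaxed half-spaces for affine constraints, for which an identity used in the original proof can fail.

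## 1 Introduction

Dykstra's algorithm computes the point of an intersection of closed convex sets which is nearest to a given point. It visits one set at a time and keeps a correction vector for each set. Dykstra [9] introduced it for cones, and Boyle and Dykstra [2] proved its convergence for closed convex sets in Hilbert space. Han [11] and Gaffke and Mathar [10] interpreted it as a dual ascent method.

For linear constraints, Bregman [3] had already given a method of this kind with a non-quadratic objective, and Censor and Lent [6] analyzed it under almost cyclic control. Dykstra's algorithm with Bregman projections was studied by Censor and Reich [7], Bauschke and Lewis [1] and Bregman, Censor and Reich [4], and quantitatively by Pinto and Pischke [16].

Iusem and Svaiter [12, 13] replaced the convex sets by half-spaces obtained from subgradients. Bregman, Censor, Reich and Zepkowitz-Malachi [5] allowed any half-space which contains the current set and is far enough from the current iterate. Their main result, [5, Theorem 13], is our subject. Pang [14, 15] later studied related half-space methods for a quadratic objective.

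The proofs in [2] and [1] need no Slater condition, but they do not yield this theorem. The first concerns a quadratic objective. The second requires a positive definite Hessian and a feasible point in the interior of the domain of the objective. The only proof we know of in the generality of [5] is the one given there.

In the present paper we give a simpler proof. Let $f$ be the objective, $x^k$ the iterates and $a_i^k$ the correction vectors. Suppose that $x^k\to x^*$ along a subsequence and that $y$ is a Slater point. We observe that, far enough along this subsequence,

$$\langle a_i^k,\,y-x^*\rangle\le 0\quad\text{for every } i. \tag{1}$$

The correction vectors add up to $-\nabla f(x^k)$, so (1) leads in one line to $f(x^*)\le f(y)$. Since (1) is insensitive to the length of $a_i^k$, this length never has to be estimated. The representation of the correction vectors in [5, Lemma 12], the three cases of Step 3 of the proof there, and the two cases and the dual limit of its Step 5 all become unnecessary.

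The invariants of the algorithm, the ascent inequality and the feasibility argument are those of [5], and we reprove them in condensed form. Two further ingredients go back to the analysis of linear constraints in [3] and [6] (see also [8, Section 6.3]): the multiplier of an inactive constraint eventually vanishes, and the Bregman distance can be used to pass to the limit. Our contribution is to derive optimality directly from (1), for affine and non-affine constraints together.

## 2 Bregman Functions and δ-Super Half-spaces: Definitions

Throughout, $f$ is a *Bregman function with zone* $S=\operatorname{int}(\operatorname{dom}f)$ in the sense of [8, Definition 2.1.1], so that $\operatorname{dom}f=\bar S$. Its Bregman distance is

$$D_f(x,u):=f(x)-f(u)-\langle\nabla f(u),x-u\rangle\ge0,\qquad x\in\bar S,\ u\in S. \tag{2}$$

We use the following properties, each of which is part of that definition.

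- **(F1)** $f$ is continuous and strictly convex on $\bar S$ and differentiable on $S$.
- **(F2)** The set $\{u\in S\mid D_f(y,u)\le c\}$ is bounded for all $y\in\bar S$ and $c\in R$.
- **(F3)** If $u^k\in S$ and $u^k\to u$, then $D_f(u,u^k)\to0$.
- **(F4)** If $u^k\in S$, $u^k\to u$, the sequence $\{v^k\}\subseteq\bar S$ is bounded and $D_f(v^k,u^k)\to0$, then $v^k\to u$.

The half-spaces admitted in [5] are the following.

**Definition 1 (δ-Super Half-space)** *Let $e$ be a convex function such that $E=\{x\mid e(x)\le0\}$ is nonempty and closed. Let $0<\delta\le1$ and $e(z)>0$. A closed half-space is a **δ-super half-space** (δ-SHS) for $E$ at $z$ if it contains $E$ and each of its points $x$ satisfies $\|x-z\|\ge\delta e(z)$.*

## 3 The δ-SHS Algorithm

### 3.1 The Algorithm

Given closed sets $Q_i=\{x\in R^n\mid q_i(x)\le0\}$, $1\le i\le m$, with intersection $Q$, the problem is

$$\min\{f(x)\mid x\in C\},\qquad C:=Q\cap\operatorname{dom}f. \tag{3}$$

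We list the assumptions of [5] under their original labels.

- **Assumption (A1).** The functions $q_i$ are convex.
- **Assumptions (A2), (A3).** The sets $Q$ and $C$ are nonempty, and each $Q_i$ meets $S$. It is not required that $Q$ meet $S$.
- **Assumption (A4).** The points $\hat y$, $x^k$ and $z^k$ which occur in the algorithm are interior to every $\operatorname{dom}q_i$. This is automatic if the $q_i$ are finite on $R^n$.
- **Assumptions (B1)–(B3).** The function $f$ is co-finite and has a global minimum. It is also zone consistent: the Bregman projection of a point of $S$ onto a half-space, or an intersection of two half-spaces, which meets $S$ lies in $S$.

For each $i$ the algorithm stores a half-space $\{\ell_i^k\le0\}$, possibly equal to $R^n$. We describe it by the affine function

$$\ell_i^k(x):=\langle a_i^k,x\rangle-\alpha_i^k .$$

**Algorithm 2** ([5, Algorithm 8])

***1. Initialization.*** Take $x^0\in S$ with $\nabla f(x^0)=0$, and put $\ell_i^0=0$ for all $i$. Fix $\hat y\in C$. Fix $\delta\in(0,1]$ so small that each $Q_i$ has a δ-SHS at every $z\notin Q_i$ with $D_f(\hat y,z)\le f(\hat y)-f(x^0)$.

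***2. Control.*** The indices $i(k)\in\{1,\dots,m\}$ are almost cyclic: for some $T$ and all $k\ge0$, each of $1,\dots,m$ occurs among $i(k+1),\dots,i(k+T)$.

***3. Iterative step.*** Write $i=i(k)$.

*3.1.* Determine $z^k\in S$ from

$$\nabla f(z^k)=\nabla f(x^k)+a_i^k. \tag{4}$$

*3.2.* If $q_i(x^k)>0$, choose $s_k(x)=\langle t^k,x\rangle-\theta_k$ such that $\{s_k\le0\}$ is a δ-SHS for $Q_i$ at $x^k$. Otherwise take $t^k=0$ and $\theta_k=0$, so that $s_k=0$.

*3.3.* Let $x^{k+1}\in S$ be the Bregman projection of $z^k$ onto $\{\ell_i^k\le0\}\cap\{s_k\le0\}$. That is, compute $x^{k+1}$ and $\lambda_k,\mu_k\ge0$ from

$$\nabla f(x^{k+1})+\lambda_ka_i^k+\mu_kt^k=\nabla f(z^k), \tag{5}$$

$$\ell_i^k(x^{k+1})\le0,\qquad s_k(x^{k+1})\le0,\qquad \lambda_k\ell_i^k(x^{k+1})=\mu_ks_k(x^{k+1})=0. \tag{6}$$

*3.4.* Put

$$\ell_i^{k+1}=\lambda_k\ell_i^k+\mu_ks_k,\qquad \ell_j^{k+1}=\ell_j^k\quad(j\ne i). \tag{7}$$

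**Remark 3** The convention $s_k=0$ merges the options 3.3.1 and 3.3.2 of [5, Algorithm 8]. Assumptions (A2), (A3), (B1)–(B3) and the smallness of $\delta$ are there so that the steps can be carried out. The convergence theorem concerns any sequence so generated.

Two lemmas prepare its proof. The first records what we need to know about the iteration.

**Lemma 4** *For all $k\ge0$, Algorithm 2 satisfies:*

*(a) $\nabla f(x^k)+\sum_{i=1}^m a_i^k=0$;*

*(b) $\ell_i^k\le0$ on $Q_i$, for every $i$;*

*(c) $\ell_{i(k)}^k(x^{k+1})\le0=\ell_{i(k)}^{k+1}(x^{k+1})$;*

*(d) $\delta\,q_{i(k)}(x^k)\le\|x^{k+1}-x^k\|$.*

**Proof.** Write $i=i(k)$. Both (a) and (b) hold for $k=0$. A step preserves (a), because (4), (5) and (7) give $\nabla f(x^{k+1})+a_i^{k+1}=\nabla f(x^k)+a_i^k$. It preserves (b), because $s_k\le0$ on $Q_i$ and $\lambda_k,\mu_k\ge0$. Statement (c) follows from (6) and (7). Statement (d) is trivial if $q_i(x^k)\le0$, and otherwise holds because $x^{k+1}$ lies in the chosen δ-SHS. ∎

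The second lemma is the source of (1). It assumes no bound on the vectors $a^k$, and the points $p^k$ need not belong to $E$.

**Lemma 5** *Let $y\in E\subseteq R^n$, where $y\in\operatorname{int}E$ or $E$ is a closed half-space. Suppose that $p^k\to p$ and that*

$$\langle a^k,x-p^k\rangle\le0\quad\text{for all } x\in E \text{ and all } k. \tag{8}$$

*Then $\langle a^k,y-p\rangle\le0$ for all large $k$.*

**Proof.** If $y\in\operatorname{int}E$, then $x=y+p^k-p$ lies in $E$ for large $k$, and (8) at this point is the assertion.

Let $E=\{x\mid\langle b,x\rangle\le\beta\}$ with $b\neq0$. Since $\langle a^k,\cdot\rangle$ is bounded above on $E$, we have $a^k=\gamma_kb$ with $\gamma_k\ge0$. If $\langle b,y-p\rangle\le0$, we are done. Otherwise $\langle b,y-p^k\rangle>0$ for large $k$, and then (8) with $x=y$ forces $\gamma_k=0$. ∎

## 4 Convergence of Algorithm 2

The remaining hypothesis of [5] is a Slater condition.

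- **Assumption (A5).** Some $\bar y\in C$ satisfies $q_i(\bar y)<0$ for every non-affine $q_i$.

Call $y\in C$ a *Slater point* if, for each $i$, either $y\in\operatorname{int}Q_i$ or $Q_i$ is a half-space. We use (A4) and (A5) only through the next two facts, both of which are taken for granted in [5].

**Lemma 6** *Under (A1), (A4) and (A5):*

*(a) a Slater point exists;*

*(b) if $u^k\to u$ and $\limsup_k q_i(u^k)\le0$, then $u\in Q_i$.*

**Proof.** If the $q_i$ are finite on $R^n$, they are continuous. Then $\bar y$ is a Slater point and (b) is clear.

For smaller domains, only the non-affine $q_i$ need attention. The point $(\bar y+\hat y)/2\in C$ is interior to their domains. They are therefore continuous, as well as negative, at this point, which gives (a). For (b), fix $0<\tau<1$. By convexity, $q_i((1-\tau)u^k+\tau\bar y)<0$ for large $k$. Let $k\to\infty$, then $\tau\to0$, and use the closedness of $Q_i$. ∎

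### 4.1 The Convergence Theorem

**Theorem 7** ([5, Theorem 13]) *Suppose that $f$ is a Bregman function with zone $\operatorname{int}(\operatorname{dom}f)$ and that (A1)–(A5) and (B1)–(B3) hold. Then problem (3) has exactly one solution, and every sequence $\{x^k\}_{k\ge0}$ produced by Algorithm 2 converges to it.*

**Proof.** There are three steps. Step 1 shows that the iterates are bounded and that $x^{k+1}-x^k\to0$. Step 2 shows that every cluster point is feasible, and Step 3 that it is optimal.

**Step 1:** Put $F_k:=f+\sum_{i=1}^m\ell_i^k$. This function differs from $f$ by an affine function, and $\nabla F_k(x^k)=0$ by Lemma 4(a). Hence $F_k(x)=F_k(x^k)+D_f(x,x^k)$ on $\bar S$. By Lemma 4(c),

$$F_{k+1}(x^{k+1})\ge F_k(x^{k+1})=F_k(x^k)+D_f(x^{k+1},x^k).$$

We sum these inequalities, starting from $F_0=f$, and use Lemma 4(b). For any $y\in C$ this gives

$$f(x^0)+\sum_{j<k}D_f(x^{j+1},x^j)+D_f(y,x^k)\le F_k(x^k)+D_f(y,x^k)=F_k(y)\le f(y). \tag{9}$$

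Thus $\{x^k\}$ is bounded, by (F2), and $D_f(x^{k+1},x^k)\to0$. By (F4), $x^{k+1}-x^k\to0$ along every subsequence on which $x^k$ converges. By boundedness, the same holds along the whole sequence.

**Step 2:** Let $x^k\to x^*\in\bar S$ along an infinite index set $K$. From now on all limits are taken along $K$. Fix $i$. For $k>T$, let $r=r(i,k)$ be the largest index below $k$ with $i(r)=i$. Since $k-r\le T$, Step 1 gives

$$x^{r}\to x^*\quad\text{and}\quad x^{r+1}\to x^*. \tag{10}$$

By Lemma 4(d), $\limsup q_i(x^r)\le0$, so $x^*\in Q_i$ by Lemma 6(b). As $i$ was arbitrary, $x^*\in C$.

**Step 3:** By the choice of $r$ we have $\ell_i^k=\ell_i^{r+1}$, and this function vanishes at $x^{r+1}$ by Lemma 4(c). So Lemma 4(b) reads

$$\langle a_i^k,x-x^{r+1}\rangle\le0\quad\text{for all }x\in Q_i .$$

Let $y$ be any Slater point. By (10) and Lemma 5, $\langle a_i^k,y-x^*\rangle\le0$ for every $i$ and all large $k\in K$. For these $k$, (2) and Lemma 4(a) give

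$$f(y)-f(x^*)=D_f(y,x^k)-D_f(x^*,x^k)-\sum_{i=1}^m\langle a_i^k,y-x^*\rangle\ \ge\ -D_f(x^*,x^k). \tag{11}$$

The right-hand side tends to $0$ by (F3). Hence $f(x^*)\le f(y)$ for every Slater point $y$.

Now fix one such $y$, which exists by Lemma 6(a), and let $w\in C$. For $0<\tau<1$ the point $(1-\tau)w+\tau y$ is again a Slater point, so $f(x^*)\le(1-\tau)f(w)+\tau f(y)$. Letting $\tau\to0$ shows that $x^*$ solves (3). By strict convexity there is no other solution. The bounded sequence $\{x^k\}$ therefore has this solution as its only cluster point, and converges to it. ∎

## 5 Particular Cases

We close with two small instances of Theorem 7, which show why Lemma 5 allows points outside $E$ and unbounded vectors. Neither is needed for the proof.

### 5.1 Underrelaxed Half-spaces for Affine Constraints

Equation (57) of [5] takes $\ell_i^k$ to be a multiple of $q_i$ whenever $q_i$ is affine. Equation (55) there concludes that $\ell_i^k$ vanishes on $Q$ if $q_i$ does. This is correct when the chosen δ-SHS is always $Q_i$ itself, but the algorithm also admits larger half-spaces.

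**Example 8** Let $n=1$, $f(x)=x^2/2$, $q_1(x)=1-x$ and $q_2(x)=x-1$, so that $Q=\{1\}$ and $x^0=0$. Take $\delta=1/2$, $i(0)=1$ and $s_0(x)=1/2-x$. This is the subgradient half-space of [5, Section 5.1] with relaxation parameter $1/2$. Then $x^1=1/2\notin Q_1$ and $\mu_0=1/2$. Hence $\ell_1^1(1)=-1/4$, although $q_1(1)=0$.

The half-space case of Lemma 5 uses only the direction of $a_i^k$ and makes no such identification. These choices therefore need no separate treatment in our proof.

### 5.2 A Solution on the Boundary of the Zone

**Example 9** Let $f(x)=\sum_{j=1}^2(x_j\log x_j-x_j)$ on the nonnegative quadrant of $R^2$, and let $q_1(x)=2x_1-x_2$ and $q_2(x)=2x_2-x_1$. Each $Q_i$ meets $S$, while $C=\{0\}$. With $\delta=1/3$, the set $Q_i$ is itself a δ-SHS at every point outside it. Theorem 7 gives $x^k\to0$. By Lemma 4(a),

$$a_1^k+a_2^k=-(\log x_1^k,\ \log x_2^k),$$

which is unbounded.

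Thus the hypotheses of the theorem do not bound all the correction vectors, and $\nabla f(x^k)$ need not have a cluster point. Inequality (11) requires neither property.
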